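# An Asymptotically Sharp Coefficient Bound for Anderson Acceleration on Composite Max Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Anderson(m) for the composite max fixed point problem with contraction factor $c$, under the usual assumption that the coefficient vectors have $\ell^1$ norm at most $M$. We prove local convergence at every depth when $M\le 2\sqrt2/c-10$, and show that the constant $2\sqrt2$ cannot be increased. For every $\kappa>2\sqrt2$, all large depths and all small $c$, we construct a piecewise linear problem on which Anderson(m) diverges from every point of an open ray issuing from the solution. Each least squares problem along these sequences has a unique solution, of $\ell^1$ norm less than $\kappa/c$. For $\kappa>4$, every depth $m\ge10$ is covered. The same results hold for the smoothing method s-Anderson(m) of Bian and Chen, so its local convergence theorem, stated for arbitrary $M$, needs an additional hypothesis. For general contractions, the sharp constant is $\sqrt2$.

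## 1. Introduction

This paper concerns the local behavior of Anderson acceleration on the composite max fixed point problem

$$u=G(u):=H(P_\Omega(Q(u))) \tag{1.1}$$

studied by Bian and Chen [2]. Here $P_\Omega$ is the projection onto a box $\Omega=\prod_{i=1}^l[\underline w_i,\overline w_i]$, where $\underline w_i<\overline w_i$ and infinite endpoints are allowed. The mappings $Q:\mathbb R^n\to\mathbb R^l$ and $H:\mathbb R^l\to\mathbb R^n$ are smooth, and the product of their Lipschitz constants is at most $c<1$. We write $u^*$ for the fixed point, $F(u)=G(u)-u$ for the residual, and $\|\cdot\|$ for the Euclidean norm.

Anderson's method [1] is recalled below. We index each coefficient by the iterate that it multiplies, and put $I_k=\{\max\{0,k-m\},\dots,k\}$.

**Algorithm 1.1 (Anderson(m)).** Given $u_0$, for $k=0,1,\dots$ set $F_k=F(u_k)$, find a solution $\alpha^k$ of

$$\min\Big\|\sum_{j\in I_k}\alpha_jF_j\Big\|\quad\text{s.t.}\quad\sum_{j\in I_k}\alpha_j=1, \tag{1.2}$$

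and set $u_{k+1}=\sum_{j\in I_k}\alpha^k_jG(u_j)$.

The standard hypothesis in the local theory is

$$\|\alpha^k\|_1\le M\quad\text{for all }k. \tag{1.3}$$

For smooth contractions, Toth and Kelley [12] and Chen and Kelley [5] showed that (1.3) gives local r-linear convergence, however large $M$ is. Bian, Chen and Kelley [3] allowed a nonsmooth term with a sufficiently small Lipschitz constant. Other rate results for nonsmooth problems rely on differentiability at the solution or on identification of an active manifold [4, 8, 10].

To treat a kink at the solution, Bian and Chen [2] introduced s-Anderson(m), which smooths $P_\Omega$ with an initial parameter $\mu_0=\gamma\|F_0\|^2$. Their Theorem 3.7 asserts local convergence with r-factor at most $c$ for every $M$. Li and Bian [9] later proved this rate for a different smoothing method, which starts from the much larger parameter $\mu_0=\|F_0\|^{1/2}$.

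Among negative results, Mai and Johansson [10] showed that Anderson(1) can approach a cycle when started far from the solution. The work closest to ours is by Quartz, Liu and De Sterck [11]. They found the exact Lipschitz threshold for global convergence of Anderson(1). For $m\ge2$, they constructed smooth contractions with arbitrarily small factor on which the method diverges from some initial point, with unique solutions of (1.2). They also report a scalar example of Lerman and Zhang in which certain choices among the minimizers lead to divergence from points arbitrarily near the solution. By [12], no smooth example can combine local divergence with (1.3).

We determine, to leading order as $c\downarrow0$, the values of $M$ for which (1.3) guarantees local convergence for (1.1) at every depth. In section 2, we prove that $c(M+10)\le2\sqrt2$ is sufficient for both Anderson(m) and s-Anderson(m). In section 3, we turn a finite configuration of points, called a seed, into a divergent Anderson(m) sequence for a piecewise linear mapping. This sequence has the standard initialization and linearly independent residuals in every window. In section 4, we give seeds showing that $2\sqrt2$ is optimal for both methods. It follows that [2, Theorem 3.7] fails as stated for every $c\in(0,1)$ and every $m\ge10$, even when all solutions of (1.2) are unique. The depth-one results of [2] and the results of [9] are not affected.

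## 2. r-linear convergence of Anderson(m) and s-Anderson(m)

We use the hypotheses of [2].

**Assumption 2.1.** The mapping $Q$ has a Lipschitz continuous derivative near $u^*$, and $H$ has one on an open set containing $\Omega$. On these sets, $Q$ and $H$ have Lipschitz constants $c_Q$ and $c_H$ with $c_Hc_Q\le c<1$.

For $\mu\in(0,1]$, the smoothing in [2] is $\mathcal G(u,\mu)=H(\Phi(Q(u),\mu))$, where $\Phi$ acts on the $i$th component by

$$\phi_i(t,\mu)=\psi(\underline w_i-t,\mu)+t-\psi(t-\overline w_i,\mu).$$

We need only the following facts from [2, Proposition 3.3]. The function $\psi(\cdot,\mu)$ is continuously differentiable, with derivative in $[0,1+\sqrt\mu/2]$. It differs from $\max\{t,0\}$ by at most $\mu/2$, and agrees with it outside $(0,\mu+2\sqrt\mu)$. Writing $P_i$ for the projection onto $[\underline w_i,\overline w_i]$, we obtain

$$-\sqrt\mu/2\le\phi_i'(t,\mu)\le1,\qquad|\phi_i(t,\mu)-P_i(t)|\le\mu/2, \tag{2.1}$$

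$$\phi_i(t,\mu)=P_i(t)\quad\text{unless}\quad0<|t-P_i(t)|<3\sqrt\mu. \tag{2.2}$$

The method s-Anderson(m) is Algorithm 1.1 with $G(u_j)$ replaced by $\mathcal G(u_j,\mu_j)$ and $F_j$ replaced by $\mathcal F_j=\mathcal G(u_j,\mu_j)-u_j$. It takes $\mu_0=\gamma\|F(u_0)\|^2$ for a fixed $\gamma>0$. A residual test then selects $\mu_k=\mu_{k-1}$ or $\mu_k=\max\{\mu_{\min},\sigma_2\mu_{k-1}\}$, where $\sigma_2\in(0,1)$ and $0<\mu_{\min}<\mu_0$. Thus $\{\mu_k\}$ is nonincreasing and is eventually a positive constant. With $\Phi(\cdot,0)=P_\Omega$, Anderson(m) corresponds to $\mu_k\equiv0$.

The next lemma gains a factor $\sqrt2$ over the triangle inequality when $M$ is large and the combination of the arguments stays bounded.

**Lemma 2.1.** *Let $S$ have Lipschitz constant $L$ on the ball of radius $\rho$ about the origin, with $S(0)=0$. If $\|v_j\|\le\rho$, $\sum_j\alpha_j=1$ and $\|\alpha\|_1\le M$, then*

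$$\Big\|\sum_j\alpha_jS(v_j)\Big\|^2\le\frac{L^2}{2}\Big(M(M+1)\rho^2+\Big\|\sum_j\alpha_jv_j\Big\|^2\Big).$$

*In particular, if $\|\sum_j\alpha_jv_j\|\le4\rho$, then $\|\sum_j\alpha_jS(v_j)\|\le L(M+4)\rho/\sqrt2$.*

*Proof.* We may take $L=1$. Let $a$ be the sum of the positive coefficients and let $b=a-1$, so that $a+b\le M$. The case $b=0$ is immediate. Otherwise, let $V$ and $V'$ be independent random vectors that select $v_j$ with probabilities $\max\{\alpha_j,0\}/a$ and $\max\{-\alpha_j,0\}/b$. Denote the means of $V,V',S(V),S(V')$ by $v,v',s,s'$. Jensen's inequality gives

$$\|s-s'\|^2\le\mathbb E\|V-V'\|^2\le2\rho^2-2\langle v,v'\rangle.$$

Since $a-b=1$ and $-4ab\langle v,v'\rangle\le\|av-bv'\|^2$, we have

$$\|as-bs'\|^2=a\|s\|^2-b\|s'\|^2+ab\|s-s'\|^2\le a(a+b)\rho^2+\tfrac12\|av-bv'\|^2.$$

Finally, $a(a+b)\le M(M+1)/2$ and $M(M+1)+16\le(M+4)^2$. ∎

**Theorem 2.2.** *Suppose Assumption 2.1 holds, $M\ge1$ and $c(M+10)\le2\sqrt2$. Let $\{u_k\}$ be generated by Anderson(m) or s-Anderson(m), for any $m\ge1$, and satisfy (1.3). If $u_0$ is sufficiently close to $u^*$, then $\|u_k-u^*\|\le\|u_0-u^*\|$ for all $k$, and $u_k\to u^*$ r-linearly. For s-Anderson(m), moreover,*

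$$\limsup_{k\to\infty}\|u_k-u^*\|^{1/k}\le c.$$

*Proof.* Put $e_k=u_k-u^*$, $w^*=P_\Omega(Q(u^*))$, $A=H'(w^*)$, $B=Q'(u^*)$ and

$$\Pi_\mu(v)=\Phi(Q(u^*)+v,\mu)-w^*.$$

By (2.2), $\Pi_\mu(0)=0$ for all small $\mu\ge0$. By (2.1), $\Pi_\mu$ is nonexpansive and $S_\mu=2\Pi_\mu-I$ has Lipschitz constant $1+\sqrt\mu$. Hence, uniformly for small $\mu$ and $e$, we have $\|\mathcal G(u^*+e,\mu)-u^*\|\le c\|e\|$ and

$$\mathcal G(u^*+e,\mu)-u^*=\tfrac12ABe+\tfrac12AS_\mu(Be)+O(\|e\|^2). \tag{2.3}$$

Suppose $\|e_j\|\le\rho$ for $j\in I_k$, with $\rho$ small. Set $\bar e=\sum_j\alpha_j^ke_j$ and $\bar{\mathcal F}=\sum_j\alpha_j^k\mathcal F_j$. Then $\|e_{k+1}\|\le cM\rho$ and $\|\bar{\mathcal F}\|\le\|\mathcal F_k\|\le(1+c)\rho$. Since $\bar e=e_{k+1}-\bar{\mathcal F}$, it follows that $\|\bar e\|\le4\rho$.

Let $\Delta_k=0$ if $\mu_j$ is constant on $I_k$, and $\Delta_k=\mu_0$ otherwise. By (2.1), replacing each $S_{\mu_j}$, $j\in I_k$, by $S_{\mu_k}$ causes an error $O(\Delta_k)$. Applying Lemma 2.1 to $e\mapsto AS_{\mu_k}(Be)$ in (2.3), we find

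$$\|e_{k+1}\|\le\Big(2c+(1+\sqrt{\mu_0})\frac{c(M+4)}{2\sqrt2}\Big)\rho+C(\rho^2+\Delta_k),$$

where $C$ depends only on the problem and $M$. Because $4+4\sqrt2<10$, there is $\sigma<1$ such that

$$\|e_{k+1}\|\le\sigma\rho+C\Delta_k \tag{2.4}$$

whenever $\rho$ and $\mu_0$ are small.

We have $\Delta_k\le4\gamma\|e_0\|^2$. Induction with $\rho=\|e_0\|$ therefore gives $\|e_k\|\le\|e_0\|$ for all $k$, if $e_0$ is small. Eventually $\Delta_k=0$. From then on, (2.4) shows that $\rho_k=\max_{j\in I_k}\|e_j\|$ is nonincreasing and satisfies $\rho_{k+m+1}\le\sigma\rho_k$. This proves r-linear convergence.

For s-Anderson(m), let $\mu>0$ be the final parameter and $J=\mathcal G'(u^*,\mu)$, so that $\|J\|\le c$. As in [5], linearization gives $e_{k+1}=J\bar e+o(\rho_k)$, and hence $\mathcal F_{k+1}=J\bar{\mathcal F}+o(\rho_k)$. Since $\|\mathcal F_j\|\ge(1-c)\|e_j\|$,

$$\|\mathcal F_{k+1}\|\le c\|\mathcal F_k\|+o(1)\max_{j\in I_k}\|\mathcal F_j\|.$$

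For any $\hat c\in(c,1)$, we eventually have $c+o(1)\hat c^{-m}\le\hat c$. Induction gives $\|\mathcal F_k\|=O(\hat c^k)$, which proves the last assertion. ∎

Halving the Lipschitz constant of the nonsmooth part, as in (2.3), is also the idea behind [2, Theorem 2.1]. Without the composite structure, we obtain half the constant.

**Corollary 2.3.** *Let $G$ be any contraction with factor $c$ on a ball centered at its fixed point $u^*$. If $c(M+5)\le\sqrt2$, then every Anderson(m) sequence that starts in this ball and satisfies (1.3) converges r-linearly to $u^*$.*

*Proof.* As above, $\|\bar e\|\le4\rho_k$. Lemma 2.1 with $S(e)=G(u^*+e)-u^*$ gives $\|e_{k+1}\|\le c(M+4)\rho_k/\sqrt2$, and $c(M+4)<\sqrt2$. ∎

## 3. Divergence of Anderson(m) with bounded coefficients

Divergence is easy to arrange if one may choose among several solutions of (1.2).

**Example 3.1.** Let $G(u)=\varepsilon|u|$ on $\mathbb R$, with $0<\varepsilon<1$. Take $m\ge2$ and $u_0=-1$. Then $u_1=\varepsilon$ and $0<u_2<u_1$. For three distinct nonzero points that do not all have the same sign, the system

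$$\sum_j\alpha_j(1,u_j,G(u_j))=(1,y,y)$$

has a unique solution for every $y$. This solution gives the value zero in (1.2) and produces the iterate $y$. Using the last three iterates, we may therefore take $u_k=(-2)^k$ for $k\ge3$. The coefficients are eventually periodic, so they are bounded.

We shall use this freedom in higher dimensions, where it requires smaller coefficients. We then add coordinates that make our choices the only minimizers, and fit the mapping to the resulting sequence. Prescribing the run before the problem is a familiar device; see [7] for GMRES and [6] for a self-similar BFGS sequence.

Coefficient vectors are extended by zero, and $\delta_j$ denotes the unit coefficient vector at index $j$. We call $\alpha$ *optimal* for a finite family $(F_j)$ if it solves (1.2) for that family. When $\sum_j\alpha_j=1$, this is equivalent to

$$\langle F_j,\bar F\rangle=\|\bar F\|^2\ \text{ for all }j,\qquad\text{where }\bar F=\sum_j\alpha_jF_j. \tag{3.1}$$

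If $\alpha$ is optimal for families lying in mutually orthogonal subspaces, then it is optimal for their sum.

### 3.1. Piecewise linear mappings and seeds

Let $\mathcal N$ be the class of mappings $N(x)=A|Bx|$, where $A$ and $B$ are matrices and the absolute value is componentwise. Let $\nu(N)$ be the infimum of $\|A\|\|B\|$ over all such representations. Each $N\in\mathcal N$ is even and positively homogeneous, and has Lipschitz constant at most $\nu(N)$.

We have $\nu(N_1+N_2)\le\nu(N_1)+\nu(N_2)$. To see this, scale each representation so that $\|A_i\|=\|B_i\|$, and concatenate the matrices. A direct sum of copies of $N$ has $\nu$ at most $\nu(N)$. Finally,

$$A|Bx|=\begin{pmatrix}A&A\end{pmatrix}\max\left\{\begin{pmatrix}B\\-B\end{pmatrix}x,\,0\right\}. \tag{3.2}$$

Thus a mapping $G\in\mathcal N$ of $\mathbb R^n$ into itself with $\nu(G)<c/2$ has the form (1.1) and satisfies Assumption 2.1, with linear $H$ and $Q$, $\Omega=\mathbb R^l_+$ and $u^*=0$.

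We call finitely many vectors *separated* if they are nonzero and no two are parallel.

**Lemma 3.1.**

(i) *If $v_0\ne0$ and none of $v_1,\dots,v_s$ is a multiple of $v_0$, there is a scalar $\varphi\in\mathcal N$ with $\varphi(v_0)=1$ that vanishes in a neighborhood of each of $v_1,\dots,v_s$.*

(ii) *Let $v_1,\dots,v_s$ be separated and let $\nu(N)<\varepsilon$. For all pairs $(\tilde v_i,\tilde g_i)$ sufficiently close to $(v_i,N(v_i))$, there is $\tilde N\in\mathcal N$ with $\nu(\tilde N)<\varepsilon$ and $\tilde N(\tilde v_i)=\tilde g_i$ for all $i$.*

*Proof.* (i) Choose $b$ with $b^Tv_0=1$. Choose $a\perp v_0$ with $a^Tv_i\ne0$ for all $i\ge1$, and scale it so that $|a^Tv_i|>|b^Tv_i|$. Then take

$$\varphi(x)=\tfrac12|(a+b)^Tx|+\tfrac12|(a-b)^Tx|-|a^Tx|=\max\{|b^Tx|-|a^Tx|,0\}.$$

(ii) By (i), choose $\varphi_i$ equal to one at $v_i$ and zero near the other points. Set

$$\tilde N=N+\sum_i\big(\tilde g_i-N(\tilde v_i)\big)\frac{\varphi_i}{\varphi_i(\tilde v_i)}.$$

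This mapping interpolates the data, and $\nu(\tilde N-N)\to0$ as $(\tilde v_i,\tilde g_i)\to(v_i,N(v_i))$. ∎

The following definition describes a set of points that Anderson steps for $\varepsilon N$ can reproduce, in the limit $\varepsilon\downarrow0$, with coefficients of norm less than $K/\varepsilon$.

**Definition 3.2.** Let $d\ge2$. A mapping $N:\mathbb R^d\to\mathbb R^d$ in $\mathcal N$ and points $\xi_1,\dots,\xi_p\in\mathbb R^d$ form a *$K$-seed* if the following conditions hold.

(i) $\nu(N)<1$, and the vectors $(1,\xi_j,N(\xi_j))$ span $\mathbb R^{2d+1}$.

(ii) For each $i$, there is $\beta$ with $\|\beta\|_1<K$ and

$$\sum_{j=1}^p\beta_j(1,\xi_j,N(\xi_j))=(0,0,\xi_i). \tag{3.3}$$

A linear system of full row rank keeps this rank under small changes of its data, and the changed system has a solution close to any given solution. Hence a $K$-seed remains a $K$-seed under small changes of the points and changes of $N$ that are small in $\nu$. We use this freedom to control the first iterations.

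**Lemma 3.3.** *Let $d\ge2$ and $x_0\in\mathbb R^d\setminus\{0\}$. Every $N:\mathbb R^d\to\mathbb R^d$ in $\mathcal N$ has an arbitrarily small perturbation in $\nu$, again denoted by $N$, with the following property. For all small $\varepsilon>0$, there are separated points $x_0,\dots,x_{2d}$ such that:*

(i) *For $0\le k<2d$, we have $x_{k+1}=\sum_{j=0}^k\alpha_j^k\,\varepsilon N(x_j)$, where $\alpha^k$ is optimal for $(\varepsilon N(x_j)-x_j)_{j=0}^k$ and $\|\alpha^k-\delta_k\|_1<1$.*

(ii) *The vectors $Y_j=(1,x_j,\varepsilon N(x_j))$, $0\le j\le2d$, form a basis of $\mathbb R^{2d+1}$, and $(1,0,0)=\sum_j\pi_jY_j$ with $\|\pi-\delta_{2d}\|_1<1$.*

*Proof.* For $\varepsilon\ge0$, set $y_0=x_0$ and $r_j=\varepsilon N(y_j)-y_j$. For $0\le k<2d$, define

$$b^k=\arg\min_b\Big\|r_k+\sum_{j<\min\{k,d\}}b_j(r_j-\varepsilon^{k-j}r_k)\Big\|, \tag{3.4}$$

$$y_{k+1}=N(y_k)+\sum_{j<\min\{k,d\}}b^k_j\big(N(y_j)-\varepsilon^{k-j}N(y_k)\big).$$

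First take $\varepsilon=0$. We perturb $N$ so that any $d$ or fewer of $y_0,\dots,y_{2d}$ are linearly independent. Suppose this holds for $y_0,\dots,y_k$. These points are separated, so Lemma 3.1(i) lets us change $N(y_k)$ by any small vector without changing the earlier values. This moves $y_{k+1}$ by the same vector, and we move it off finitely many proper subspaces. After $2d$ steps, we fix the resulting $N$.

At $\varepsilon=0$, the problems (3.4) have full column rank. Thus $b^k$ and $y_k$ are continuous in $\varepsilon$ near zero, and the points remain separated. Put

$$x_k=\varepsilon^ky_k,\qquad\alpha^k=\delta_k+\sum_{j<\min\{k,d\}}\varepsilon^{k-j}b_j^k(\delta_j-\delta_k).$$

Homogeneity gives the recursion in (i), and the combined residual is $\varepsilon^k$ times the vector in (3.4). For $k\le d$, (3.4) ranges over all admissible coefficients. For $k\ge d$, its minimum is zero. So $\alpha^k$ is optimal in both cases. Also, $\alpha^k\to\delta_k$ as $\varepsilon\downarrow0$.

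For (ii), let $v_j=(y_j,N(y_j))$. At $\varepsilon=0$,

$$v_k+\sum_{j<d}b_j^kv_j=(0,y_{k+1}),\qquad d\le k<2d.$$

Both $y_0,\dots,y_{d-1}$ and $y_{d+1},\dots,y_{2d}$ are bases of $\mathbb R^d$. Hence $v_0,\dots,v_{2d-1}$ form a basis of $\mathbb R^{2d}$, and this persists for small $\varepsilon$. Write $v_{2d}+\sum_{j<2d}b_jv_j=0$, where the $b_j$ stay bounded as $\varepsilon\downarrow0$. Then

$$Y_{2d}+\sum_{j<2d}\varepsilon^{2d-j}b_jY_j=(1+O(\varepsilon),0,0).$$

This shows that the $Y_j$ span $\mathbb R^{2d+1}$ and that $\pi\to\delta_{2d}$. ∎

The next lemma makes prescribed coefficients the unique minimizers.

**Lemma 3.4.** *For $0\le k<T$, let $\alpha^k$ be supported in $I_k$, with $\sum_j\alpha_j^k=1$ and $\alpha_k^k\ne0$. Given a nonzero $z_0\in\mathbb R^{m+1}$, there are $z_1,\dots,z_{T-1}\in\mathbb R^{m+1}$ such that each family $(z_j)_{j\in I_k}$ is linearly independent, $\alpha^k$ is optimal for it, and*

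$$\|z_k\|\le\frac{1+\|\alpha^k\|_1}{|\alpha_k^k|}\max_{j<k}\|z_j\|,\qquad1\le k<T. \tag{3.5}$$

*Proof.* Suppose $z_0,\dots,z_{k-1}$ have been constructed. The vectors $z_j$ with $j\in I_k\setminus\{k\}$ are independent, and there are at most $m$ of them. Let $v\ne0$ be the point of least norm in their affine hull. Choose $v'$ orthogonal to all of them with $\|v'\|=\|v\|$. Then $\bar z=(v+v')/2$ satisfies

$$\langle z_j,\bar z\rangle=\tfrac12\|v\|^2=\|\bar z\|^2,\qquad j\in I_k\setminus\{k\}.$$

Define $z_k$ by $\sum_j\alpha_j^kz_j=\bar z$. Taking the inner product with $\bar z$ gives $\langle z_k,\bar z\rangle=\|\bar z\|^2$, so (3.1) holds. The component of $z_k$ along $v'$ is nonzero, which gives independence. The bound (3.5) follows from $\|\bar z\|\le\|z_{k-1}\|$. ∎

### 3.2. A divergent Anderson(m) sequence

The sequence will move through three copies of one space. In each copy, it starts as in Lemma 3.3 and then grows by repeatedly reproducing the seed. Finally, it passes to the next copy at twice its initial size. The old residuals are arranged to receive zero coefficients after this transfer, so the process repeats exactly.

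**Theorem 3.5.** *Suppose there is a $K$-seed with $p$ points in $\mathbb R^d$. Then there is $\varepsilon_0>0$ such that the following holds for all $\varepsilon\in(0,\varepsilon_0)$ and $m\ge2p$, with $n=3(d+m+1)$. There are $G:\mathbb R^n\to\mathbb R^n$ in $\mathcal N$ with $\nu(G)<\varepsilon$, a point $u_0\ne0$ and an integer $T\ge1$ for which Anderson(m) satisfies:*

(i) *$(F_j)_{j\in I_k}$ is linearly independent for every $k$, so that (1.2) has a unique solution;*

(ii) *$\sup_k\|\alpha^k\|_1<K/\varepsilon$;*

(iii) *$u_{k+3T}=8u_k$ for every $k\ge0$.*

*Proof.* **Step 1: Notation.** After perturbing the seed, we may assume that $N$ has the property in Lemma 3.3 for a fixed $x_0\ne0$, and that all $\xi_i$ are nonzero. Extend the indices by $\xi_{i+p}=\xi_i$. Choose $K'<K$ so that each system (3.3) has a solution of norm less than $K'$. Since $p\ge2d+1$, we have $m>2d+p$.

Take $x_0,\dots,x_{2d}$ and $\alpha^0,\dots,\alpha^{2d-1}$ from Lemma 3.3, and put

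$$q=2(x_1-x_0),\qquad\tau=\frac{\|2x_0-q\|^2}{\langle q,2x_0-q\rangle},\qquad r=\frac{2x_0-q}{\tau}.$$

Since $x_1=\varepsilon N(x_0)$, we have $\tau\to-2$ as $\varepsilon\downarrow0$. For small $\varepsilon$, therefore, $\tau\ne0$, $r\ne0$ and

$$|\tau|+|1-\tau|\le6,\qquad\langle q,r\rangle=\|r\|^2,\qquad q+\tau r=2x_0. \tag{3.6}$$

Let $E=\mathbb R^d\oplus\mathbb R^{m+1}$, and fix a unit vector $z$ in its second summand. Identify $\mathbb R^n$ with $E^3$, and let $R(v_1,v_2,v_3)=(v_3,v_1,v_2)$.

Let $a>m+2d$ be a multiple of $p$, to be fixed in Step 5, and set $T=a+m+2$. The construction also has a small parameter $\theta\ge0$, which is chosen last.

**Step 2: The residuals used for the transfer.** In $E^2$, define $\mathbf r=(r,0)$, $\mathbf q=(q+2\theta^Tz,-2\theta r)$, where $\theta^T$ is the $T$th power of $\theta$, and

$$h_k=\begin{cases}-\theta\mathbf r,&0\le k<a,\\2\mathbf r-\mathbf q,&k=a,\\\mathbf q,&a<k<T.\end{cases}$$

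By (3.6), $\langle h_k,\mathbf r\rangle=\|\mathbf r\|^2$ for $k\ge a$. Set $t=\theta(1+\theta)\|r\|^2/\|h_a-h_{a-1}\|^2$ and

$$\omega^k=\begin{cases}\delta_k,&k<a,\\(1-t)\delta_{a-1}+t\delta_a,&k=a,\\\big(\delta_{a-1}+\tfrac\theta2\delta_a+\tfrac\theta2\delta_k\big)/(1+\theta),&a<k<a+m,\\\tfrac12(\delta_a+\delta_k),&k=a+m,\\(1-\tau)\delta_{k-1}+\tau\delta_k,&k=T-1.\end{cases}$$

Each $\omega^k$ is supported in $I_k$ and has sum one. For small $\theta$, its $\ell^1$ norm is at most $6$.

Each $\omega^k$ is also optimal for $(h_j)_{j\in I_k}$. In the first and last cases, $h_j$ is constant on the window. In the second case, it takes two values, and $t$ solves the corresponding one-variable least squares problem. In the third case, the combination is zero. In the fourth case, the window is $\{a,\dots,a+m\}$ and the combination is $\mathbf r$, so (3.1) holds.

**Step 3: Growth.** For small $\eta>0$ and $s>0$, put $\lambda=(1+\eta)^{1/m}$ and

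$$x_k=s\lambda^k\zeta_k\quad(2d<k<T),\qquad x_T=0,$$

where the $\zeta_k$ are any points with $\|\zeta_k-\xi_k\|<\eta$. Write $f_k=\varepsilon N(x_k)-x_k$ and $Y_k=(1,x_k,\varepsilon N(x_k))$. For $2d\le k<T$, we seek $\alpha^k=\omega^k+\beta^k$ such that

$$\sum_j\alpha_j^kY_j=(1,x_{k+1},x_{k+1}), \tag{3.7}$$

with $\beta^k$ supported in

$$J_k=\begin{cases}\{0,\dots,2d\},&2d\le k\le2d+p,\\\{a-p,\dots,a-1\},&a<k\le a+p,\\\{k-p,\dots,k-1\},&\text{otherwise}.\end{cases}$$

Because $m\ge2p$, we have $J_k\subseteq I_k$. Also, $h_j$ is constant on each $J_k$.

First let $k>2d+p$. With $\hat x_j=x_j/(s\lambda^k)$, equation (3.7) becomes

$$\sum_{j\in J_k}\varepsilon\beta_j^k(1,\hat x_j,N(\hat x_j))=(0,\varepsilon\hat x_{k+1},\hat x_{k+1})-\varepsilon\sum_j\omega_j^k(0,\hat x_j,N(\hat x_j)). \tag{3.8}$$

Every index $j$ occurring here satisfies $j>2d$ and $|\lambda^{j-k}-1|\le\eta$. The set $J_k$ contains each residue modulo $p$ once. Hence (3.8), as a system for $\varepsilon\beta^k$, differs by $O(\eta+\varepsilon)$ from (3.3) with right-hand side $(0,0,\xi_{k+1})$, or with right-hand side zero if $k=T-1$. The implied constant depends only on the seed.

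We now fix $\eta$ and $\varepsilon_0$, depending only on the seed and $x_0$, so that (3.8) has full row rank and a solution with $\varepsilon\|\beta^k\|_1<K'$, and so that $K'+6\varepsilon_0<K$ and $2\varepsilon_0<K$. Then $\|\alpha^k\|_1<K/\varepsilon$. By full row rank, we may choose $\beta^k$ continuously in $\theta$ near zero.

Next let $2d\le k\le2d+p$. Here $\beta^k$ is the coordinate vector of $(1,x_{k+1},x_{k+1})-Y_k$ in the basis $Y_0,\dots,Y_{2d}$. As $s\downarrow0$, it tends to $\pi-\delta_{2d}$ if $k=2d$, and to zero otherwise. Fix $s>0$ so that $\|\beta^k\|_1<1$ at these steps for all admissible $\zeta_j$. This choice does not depend on $a$ or $\theta$.

Equation (3.7) gives $\sum_j\alpha_j^kf_j=0$ and $\sum_j\beta_j^k=0$. The latter implies $\sum_j\beta_j^kh_j=0$. Together with Lemma 3.3 and Step 2, this shows that for all $0\le k<T$,

$$x_{k+1}=\sum_j\alpha_j^k(x_j+f_j),\qquad\|\alpha^k\|_1<K/\varepsilon, \tag{3.9}$$

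and that $\alpha^k$ is optimal for both $(f_j)_{j\in I_k}$ and $(h_j)_{j\in I_k}$.

**Step 4: The infinite sequence.** For $k\le2d+p$, the coefficient $\alpha_k^k$ is nonzero and independent of $\theta$. For $k>2d+p$, it equals $\omega_k^k$. Thus $|\alpha_k^k|\ge\theta/C$ for all $k<T$ and small $\theta>0$, with $C$ independent of $\theta$.

Apply Lemma 3.4 in the second summand of $E$, with $z_0=\theta^Tz$. By (3.5), $\max_{k<T}\|z_k\|=O(\theta)$. For $\theta=0$, put $z_k=0$. Define

$$F_k=(f_k+z_k,\ h_k)\in E\times E^2,\qquad0\le k<T.$$

Extend these vectors by $F_{k+T}=2RF_k$. Extend the coefficients by $\alpha_{j+T}^{k+T}=\alpha_j^k$, with $\alpha_j^{k+T}=0$ for $j<T$.

We claim that, for small $\theta>0$, every family $(F_j)_{j\in I_k}$ is independent and $\alpha^k$ is optimal for it. For $k<T$, independence comes from the $z_j$. Optimality holds because $f_j$, $z_j$ and $h_j$ lie in mutually orthogonal subspaces.

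Let $T\le k<T+m$. The new residuals $F_T,\dots,F_k$ are the images under $2R$ of $F_0,\dots,F_{k-T}$. Hence they are independent and $\alpha^k$ is optimal for them. Since $k-T<a$, their first blocks vanish, and so does the first block of $\bar F=\sum_j\alpha_j^kF_j$. Moreover,

$$F_T=2R(f_0+z_0,-\theta r,0)=(0,\mathbf q).$$

Each old index $j\in I_k$ with $j<T$ exceeds $a$, so $F_j=F_T+(f_j+z_j,0,0)$. It follows that

$$\langle F_j,\bar F\rangle=\langle F_T,\bar F\rangle=\|\bar F\|^2.$$

This proves optimality on the whole window. The first blocks of the old residuals are independent, so the whole window is independent as well. Every later window is the image of one with $m\le k<T+m$ under a power of $2R$. The claim follows.

Now define

$$u_{k+1}=\sum_j\alpha_j^k(u_j+F_j). \tag{3.10}$$

Since the coefficients sum to one, $D=u_T-u_0$ does not depend on $u_0$. Choose $u_0=(2R-I)^{-1}D$. Then $u_T=2Ru_0$, and induction gives $u_{k+T}=2Ru_k$ for all $k$. Each $u_k$ and $F_k$ is continuous at $\theta=0$.

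At $\theta=0$, write $h_k=(h_k^0,0)$. The combination $\sum_j\alpha_j^kh_j^0$ equals zero for $k<T-2$, equals $r$ for $k=T-2$, and equals $q$ for $k=T-1$. By (3.9), the recursion (3.10) started at $(x_0,0,0)$ therefore gives

$$u_k=(x_k,w_k,0)\quad(k<T),\qquad w_k=0\quad(k<T-1),\qquad w_{T-1}=r. \tag{3.11}$$

It ends at $u_T=(0,\tau r+q,0)=2R(x_0,0,0)$, by (3.6). Thus (3.11) is the chosen sequence at $\theta=0$.

**Step 5: The mapping.** It remains to choose $a$, the $\zeta_k$ and $\theta$. First choose separated points $\chi_0,\dots,\chi_{m+1}$ with $\|\chi_i-\xi_i\|<\eta$, none parallel to any of

$$x_0,\dots,x_{2d},\quad r,\quad\xi_1,\dots,\xi_p.$$

By Lemma 3.1(i), there are scalar $\varphi_i\in\mathcal N$ with $\varphi_i(\chi_i)=1$ that vanish near these points and near the other $\chi_j$. These choices do not depend on $a$.

Put $\zeta_{a+i}=\chi_i$, which is admissible because $p$ divides $a$. For $2d<k<a$, choose $\zeta_k$ so close to $\xi_k$ that every $\varphi_i$ vanishes there. Since $d\ge2$, we can do this so that $x_0,\dots,x_{T-1}$ are separated. Define

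$$\Gamma(x)=\sum_{i=0}^{m+1}\frac{w_{a+i}+h_{a+i}^0-\varepsilon N(w_{a+i})}{s\lambda^{a+i}}\,\varphi_i(x).$$

Then $\Gamma(x_k)=w_k+h_k^0-\varepsilon N(w_k)$ and $\Gamma(w_k)=0$ for all $k<T$. The numerators do not depend on $a$, so $\nu(\Gamma)=O(\lambda^{-a})$. Fix $a$ so large that $\varepsilon\nu(N)+\nu(\Gamma)<\varepsilon$.

Extend $N$ and $\Gamma$ to $E$ by first projecting onto $\mathbb R^d$, and set

$$G^0(v_1,v_2,v_3)=\big(\varepsilon N(v_1)+\Gamma(v_3),\ \varepsilon N(v_2)+\Gamma(v_1),\ \varepsilon N(v_3)+\Gamma(v_2)\big).$$

This mapping commutes with $R$ and satisfies $\nu(G^0)<\varepsilon$. At $\theta=0$, (3.11) gives $G^0(u_k)=u_k+F_k$ for $k<T$.

At $\theta=0$, the $3T$ points $R^iu_k$, with $0\le i\le2$ and $0\le k<T$, are separated. Indeed, the $x_k$ are separated, each $u_k$ with $k<T-1$ has one nonzero block, and $u_{T-1}$ has exactly two. For a sufficiently small $\theta>0$, Lemma 3.1(ii) therefore provides $G\in\mathcal N$ with $\nu(G)<\varepsilon$ and

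$$G(R^iu_k)=R^i(u_k+F_k),\qquad0\le i\le2,\quad0\le k<T.$$

For such $\theta$ we also have $u_0\ne0$. Homogeneity and $R^3=I$ give $G(u_k)=u_k+F_k$ for every $k\ge0$. By Step 4, $\{u_k\}$ is the Anderson(m) sequence of $G$ and satisfies (i). Statement (ii) follows from (3.9) and periodicity, and (iii) follows from $u_{k+T}=2Ru_k$. ∎

**Remark 3.1.** By (i) and (iii), the condition numbers of the matrices $(F_j)_{j\in I_k}$ take only finitely many values, all finite. Thus the conditioning does not deteriorate along the sequence, although the construction gives no useful numerical bound for it.

## 4. Examples and applications

### 4.1. Two seeds

In both examples, $\nu(N)\le1$, and the point set is symmetric and contains the origin. For a point $\xi$ of the set, the coefficients

$$\sigma_\xi=\tfrac12\delta_\xi+\tfrac12\delta_{-\xi}-\delta_0$$

give $(0,0,N(\xi))$ on the left side of (3.3). Suppose that the spanning condition holds and that all systems (3.3) have solutions of norm at most $K_0$. For any $K>K_0$, replacing $N$ by $bN$ with $K_0/K<b<1$ then gives a $K$-seed.

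**Example 4.1.** Let $N(x)=|x|$ on $\mathbb R^2$, with points $0,\pm e_1,\pm e_2$, where the $e_j$ now denote coordinate vectors. The five vectors $(1,\xi,|\xi|)$ span $\mathbb R^5$. The coefficients $\pm\sigma_{e_j}$ produce $\pm e_j$ and have norm $2$. Hence a $K$-seed with $d=2$ and $p=5$ exists for every $K>2$.

To approach the constant in Lemma 2.1, we subtract vectors with disjoint supports. Each subtraction doubles the size of the support. A Hadamard matrix then returns vectors of full support to coordinate vectors.

**Example 4.2.** Fix an integer $L\ge2$ and put $t=2^{1/L}$. Let $W$ be the Sylvester–Hadamard matrix of order $2^L$, normalized to be orthogonal. Its entries are $\pm2^{-L/2}$. Its first row is positive, and every other row has equally many entries of each sign. With $d=L2^L$ and blocks $x^i\in\mathbb R^{2^L}$, define

$$N(x^0,\dots,x^{L-1})=\big(W|x^{L-1}|,\ |x^0|,\dots,|x^{L-2}|\big).$$

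This is an orthogonal matrix applied to $|x|$, so $\nu(N)\le1$.

Let $V_0$ consist of the signed coordinate vectors of $\mathbb R^{2^L}$. For $1\le i<L$, let $V_i$ consist of all vectors with $2^{i-1}$ entries equal to $2^{-i/2}$, as many equal to $-2^{-i/2}$, and the rest zero. Take the origin and, for each $0\le i<L$ and $v\in V_i$, the point with $t^iv$ in block $i$ and zeros elsewhere.

For $i<L-1$, each $v\in V_{i+1}$ can be written as

$$v=(|v'|-|v''|)/\sqrt2,\qquad v',v''\in V_i,$$

by separating its positive and negative entries. Let $\xi'$ and $\xi''$ be the points corresponding to $v'$ and $v''$. The coefficients $t(\sigma_{\xi'}-\sigma_{\xi''})/\sqrt2$ produce $t^{i+1}v$ in block $i+1$. The weights at the origin cancel, so their norm is $\sqrt2\,t$.

For block zero, the description of the rows of $W$ gives

$$W^Te_j=(|v'|\pm|v''|)/\sqrt2,\qquad v',v''\in V_{L-1}.$$

Thus $t^{1-L}(\sigma_{\xi'}\pm\sigma_{\xi''})/\sqrt2$ produces $e_j$ in block zero, with norm at most $2\sqrt2\,t^{1-L}=\sqrt2\,t$. Its negative produces $-e_j$.

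It remains to secure the spanning condition. For each $i<L$, the indicator vectors of the subsets of size $2^i$ span $\mathbb R^{2^L}$. Hence the vectors $N(\xi)$ span $\mathbb R^d$, and every sufficiently small vector is produced by a combination of the $\sigma_\xi$ of norm at most one. We may therefore add the points $\pm se_j$, $1\le j\le d$, for a small $s>0$. The span of the vectors $(1,\xi,N(\xi))$ now contains $(1,0,0)$, every $(0,e_j,0)$ and every $(0,0,e_j)$.

We have obtained $K_0=2^{1/2+1/L}$. Since $L$ is arbitrary, a $K$-seed exists for every $K>\sqrt2$.

### 4.2. Sharpness for Anderson(m) and s-Anderson(m)

**Theorem 4.1.** *For every $\kappa>2\sqrt2$, there are $m_0$ and $c_0\in(0,1)$ with the following property. Given $m\ge m_0$, $c\in(0,c_0)$ and $\gamma>0$, there are a problem (1.1) and a point $u_0\ne0$ such that:*

(i) *$H$ and $Q$ are linear, $\Omega=\mathbb R^l_+$, $u^*=0$, and Assumption 2.1 holds globally. Moreover, $G$ has Lipschitz constant at most $c/2$.*

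(ii) *For every $s>0$, the Anderson(m) iterates from $su_0$ tend to infinity geometrically. Every problem (1.2) has a unique solution, and $\sup_k\|\alpha^k\|_1<\kappa/c$.*

(iii) *For every $s>0$ with $\gamma\|F(su_0)\|^2\le1$, s-Anderson(m) from $su_0$ generates the same iterates and coefficients, for all admissible values of its other parameters.*

*If $\kappa>4$, one may take $m_0=10$ and $n=3m+9$.*

*Proof.* Apply Theorem 3.5 with $K=\kappa/2$ and $\varepsilon=c/2$. Use Example 4.2, or Example 4.1 if $\kappa>4$. By (3.2), the resulting mapping is $G(u)=A\max\{Bu,0\}$ with $\|A\|\|B\|\le c$. By homogeneity, the initial point $su_0$ gives the iterates $su_k$ and the same coefficients. Thus (i) and (ii) hold with $Q(u)=tBu$ and $H(w)=Aw/t$, for any $t>0$.

Since $u_{k+3T}=8u_k$, the nonzero entries of all the vectors $Bu_k$ have modulus at least some $b>0$. Choose $t$ with $tb\ge3\sqrt\gamma\,\|F(u_0)\|$. For the initial point $su_0$, we have $\mu_0=\gamma s^2\|F(u_0)\|^2$. Each entry of $Q(su_k)$ is therefore zero or has modulus at least $3\sqrt{\mu_0}$. By (2.2), $\mathcal G(su_k,\mu)=G(su_k)$ for every $\mu\le\mu_0$. Induction on $k$ proves (iii). ∎

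Let $M_m(c)$ be the supremum of those $M$ for which the following holds: for every problem satisfying Assumption 2.1, all Anderson(m) sequences that obey (1.3) and start sufficiently near $u^*$ converge to $u^*$.

**Corollary 4.2.** *We have*

$$\lim_{c\downarrow0}\ c\,\inf_{m\ge1}M_m(c)=2\sqrt2,$$

*and, for each fixed $m\ge10$,*

$$2\sqrt2\le\liminf_{c\downarrow0}cM_m(c)\le\limsup_{c\downarrow0}cM_m(c)\le4.$$

*Also, $M_m(c)<\infty$ for all $c\in(0,1)$ and $m\ge10$. These statements hold for s-Anderson(m) as well, with any fixed $\gamma>0$. For Anderson(m) on the class of all contractions with factor $c$, they hold with $\sqrt2$ and $2$ in place of $2\sqrt2$ and $4$.*

*Proof.* The lower bounds follow from Theorem 2.2 and Corollary 2.3. The upper bounds follow from Theorem 4.1, using the Lipschitz bound $c/2$ for the last statement. Finiteness for every $c$ follows because a problem admissible for one value of $c$ is admissible for all larger values. ∎

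**Remark 4.1.** The gap in [2, Theorem 3.7] lies in the order in which constants are chosen. The radius $\delta_0$ used in its proof is bounded by a multiple of the reciprocal of a Lipschitz constant for $\mathcal G'(\cdot,\mu)$, taken uniformly over $\mu\ge\mu_{\min}$. When $G$ has a kink at $u^*$, that constant can be of order $1/\mu_{\min}$. But the algorithm requires $\mu_{\min}<\gamma\|F(u_0)\|^2$. Then $\delta_0=O(\|u_0-u^*\|^2)$, and moving $u_0$ toward $u^*$ does not bring it within distance $\delta_0$. Theorem 2.2 recovers the asserted rate when $c(M+10)\le2\sqrt2$.

The proof of Theorem 4.1(iii) uses (2.2) and a scaling of $H$ and $Q$. A weaker form of instability needs neither, and holds for any smoothing whose error is small relative to the initial residual.

**Proposition 4.3.** *Take $G$, $u_0$ and $m$ from Theorem 4.1, and let $\mathcal G$ be any approximation with $\sup_u\|\mathcal G(u,\mu)-G(u)\|\le C\mu$. Run Algorithm 1.1 from $su_0$ with the values $\mathcal G(u_j,\mu_j)$, where $\sup_j\mu_j=o(s)$ as $s\downarrow0$. For every $\Lambda>0$ and all sufficiently small $s$, some iterate has error greater than $\Lambda\|su_0\|$, and all coefficient vectors up to that step have $\ell^1$ norm less than $\kappa/c$.*

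*Proof.* Denote the iterates and coefficients by $u_k(s)$ and $\alpha^k(s)$. The solution of (1.2) is invariant under a common scaling of the residuals, and is continuous at linearly independent residuals. Induction gives $u_k(s)/s\to u_k$ and $\alpha^k(s)\to\alpha^k$ for each fixed $k$. Now choose $k$ with $\|u_k\|>\Lambda\|u_0\|$. ∎

In particular, a rule with $\mu_k\le\gamma\|F_0\|^b$ and $b>1$ cannot keep the error within a fixed multiple of the initial error on these problems. The rule of [9], which starts from the exponent $1/2$, lies outside this range.

## 5. Conclusions

For smooth contractions, any bound on the coefficients gives local convergence of Anderson acceleration. For the composite max problem, the size of the bound matters. The largest bound that works at every depth is $(2\sqrt2+o(1))/c$ as $c\downarrow0$, which is asymptotically twice the value for general contractions. The smoothing rule of s-Anderson(m) leaves this leading term unchanged.

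Our examples diverge along a ray, and we make no claim about typical initial points. We have not determined the exact threshold for fixed $c$ or fixed $m$. For $2\le m\le9$, Example 3.1 gives divergence with bounded coefficients, but it relies on a choice among several minimizers.
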